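# A randomized COCG iteration method with near-minimal residuals for complex symmetric systems of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate orthogonal conjugate gradient (COCG) method solves complex symmetric systems with short recurrences, but it minimizes no norm and can break down. We add a small random diagonal matrix to the preconditioner and a Gaussian vector to the initial guess, and analyze the resulting method in exact arithmetic. For every nonsingular complex symmetric matrix and preconditioner, it almost surely does not break down. With high probability, all its residuals are within a polynomial factor of those of full GMRES applied to the same randomized data. The factor depends on the dimension, the condition number of the preconditioned matrix, the relative sizes of the two perturbations and the failure probability, but not on the conditioning of the eigenvectors. Neither perturbation can be omitted from this result. We deduce a priori convergence bounds for inexact P-SHSS preconditioners, for damped indefinite Helmholtz equations, and for a perturbed BiCG method for general nonsingular systems.

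**Keywords:** Complex symmetric linear system; COCG method; Short recurrence; Randomization; Convergence analysis

## 1. Introduction

Time-harmonic wave and diffusion problems, as well as implicit time-stepping schemes, give rise to large sparse systems

$$Ax\equiv (W+\mathrm iT)x=b, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric and $b\in\mathbb C^n$. We assume that $A=A^T$ is nonsingular and write $x_*=A^{-1}b$. Definiteness is assumed only where it is stated.

When $W$ and $T$ are positive semi-definite and one of them is definite, many splitting methods are available. They include the Hermitian and skew-Hermitian splitting (HSS) method [1], its modified version [2], the preconditioned GSOR method [3] and the single-step HSS method [4]. Zeng and Ma [5] applied the last of these to (1.1) multiplied by $\omega-\mathrm i$. Their P-SHSS iteration can be written as

$$x_{k+1}=x_k+(\alpha I+\omega W+T)^{-1}(\omega-\mathrm i)(b-Ax_k),\qquad \alpha,\omega>0. \tag{1.2}$$

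Its convergence theory relies on definiteness, exact inner solves and suitable parameters.

To dispense with these requirements, one turns to Krylov subspace methods. Let $B=B^T$ be a nonsingular preconditioner, for instance an approximation of the inverse in (1.2). GMRES [6] minimizes the residual over the Krylov subspace, but its storage and work per step grow with the number of steps. By the Faber–Manteuffel theorem [7], exact minimization with short recurrences is possible only for very special matrices. A standard alternative is the following method of van der Vorst and Melissen [8]; see [9] for its use with HSS-type preconditioners.

**Algorithm 1.1.** The COCG method.

Given $x_0$, set $r_0=b-Ax_0$ and $p_0=Br_0$. For $k=0,1,\ldots$, while $r_k\ne0$, compute

$$\alpha_k=\frac{r_k^TBr_k}{p_k^TAp_k},\qquad x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k,$$

$$\beta_k=\frac{r_{k+1}^TBr_{k+1}}{r_k^TBr_k},\qquad p_{k+1}=Br_{k+1}+\beta_kp_k.$$

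A step costs one product with $A$ and one with $B$. However, the bilinear forms in the algorithm are not definite. It *breaks down* if $r_k\neq0$ and either $r_k^TBr_k$ or $p_k^TAp_k$ vanishes.

The general theory of this method, and of the closely related biconjugate gradient (BiCG) method, is limited. Joubert [10] studied when breakdown is nongeneric. Freund [11] introduced a quasi-minimal residual (QMR) variant for (1.1). QMR residuals exceed those of GMRES by at most the condition number of the Lanczos basis [12], and Bank and Chan [13] bounded the BiCG error in terms of an inf-sup constant. Neither constant is known in advance, and Greenbaum [14] showed how strongly two-sided Lanczos methods depend on the left starting vector. Sonneveld [15] proposed a statistical model for random left vectors. The CSYM method [16] minimizes the residual with short recurrences, but over a different space, and its convergence depends on singular values. We know of no a priori convergence bound for COCG that covers general complex symmetric matrices.

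We obtain such a bound by randomizing the input. Where (1.2) modifies the preconditioner by a scalar shift, we use a random diagonal one. Below, $\sigma_{\min}$ denotes the smallest singular value, and a standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$.

**Algorithm 1.2.** The randomized COCG (R-COCG) method.

Given a nonsingular $B_0=B_0^T$, a guess $\hat x$, and parameters $0<\delta\le\sigma_{\min}(B_0)/2$ and $\tau>0$, draw independently

- $D=\operatorname{diag}(d_1,\ldots,d_n)$, with independent entries uniform in the complex unit disc;
- $g\in\mathbb C^n$, with independent standard complex Gaussian entries.

Run Algorithm 1.1 with $B=B_0+\delta D$ and $x_0=\hat x+\tau g$.

The system (1.1) is unchanged, and a step costs only $O(n)$ additional operations. Let $r_k^G$ be the residual of right-preconditioned GMRES with the same $B$ and $x_0$, and let $\kappa_0$ be the spectral condition number of $AB_0$. Our main result implies that in exact arithmetic, with probability at least $1-\eta$,

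$$\|r_k\|\le \frac{40\,n^4\kappa_0^{1/2}\ln(3\kappa_0)}{\eta}\left(\frac{\|B_0\|}{\delta}\right)^2\left(2+\frac{\|x_*-\hat x\|}{\tau}\right)\|r_k^G\|\quad\text{for all }k\le n. \tag{1.3}$$

The matrix $AB_0$ may be indefinite, highly non-normal or defective. In a linear convergence bound, the factor in (1.3) costs only logarithmically many additional steps.

The proof has two parts. First, a Gaussian initial guess makes the oblique projections behind COCG moderate in an eigenvector basis. This uses averaging over one coordinate at a time, a device known from localization theory [17] and smoothed analysis [18]; related estimates for random Krylov matrices appear in [19]. Second, the diagonal perturbation makes the eigenvector basis well conditioned. Such regularization was conjectured by Davies [20] and proved for dense Gaussian perturbations in [21]; sparse perturbations are studied in [22]. We show that for complex symmetric matrices a diagonal perturbation suffices.

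Section 2 proves (1.3), derives a priori bounds and shows that both perturbations are needed. Section 3 applies the results to three classes of problems, and Section 4 concludes.

## 2. Convergence analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, $sp(X)$ for the spectrum, and $\kappa(X)$ for the ratio of the extreme singular values. For nonsingular $X$, let $\kappa_F(X)=\|X\|_F\|X^{-1}\|_F\ge\kappa(X)$. Let $\mathcal P_j$ be the polynomials of degree at most $j$, and let $\mathcal Q_j=\{q\in\mathcal P_j:q(0)=1\}$. Then

$$\|r_j^G\|=\min_{q\in\mathcal Q_j}\|q(AB)r_0\|.$$

Denote

$$\gamma=2+\frac{\|x_*-\hat x\|}{\tau},\qquad \Gamma=\gamma\, n^3\ln(3\kappa_0)\left(\frac{\|B_0\|}{\delta}\right)^2. \tag{2.1}$$

For polynomials $f$ and $h$ in a variable $z$, define the symmetric bilinear form

$$[f,h]=r_0^TB\,f(AB)h(AB)\,r_0 .$$

The first lemma collects standard facts.

**Lemma 2.1** (cf. [8,10]). *(i) If Algorithm 1.1 completes $j$ steps without breakdown, then $r_j=q_j(AB)r_0$, where $q_j\in\mathcal Q_j$ has degree exactly $j$ and $[q_j,f]=0$ for all $f\in\mathcal P_{j-1}$.*

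*(ii) If the forms $[f,h]$ and $[f,zh]$ are nondegenerate on each of $\mathcal P_0,\ldots,\mathcal P_{m-1}$, then the algorithm completes $m$ steps without breakdown.*

**Proof.** We have $r_j=q_j(AB)r_0$ and $p_j=Bs_j(AB)r_0$, where

$$q_0=s_0=1,\qquad q_{j+1}=q_j-\alpha_jzs_j,\qquad s_{j+1}=q_{j+1}+\beta_js_j.$$

Moreover, $r_j^TBr_j=[q_j,q_j]$ and $p_j^TAp_j=[s_j,zs_j]$. The usual induction for conjugate gradients uses only symmetry and the nonvanishing of these numbers at earlier steps. It gives $\deg q_j=\deg s_j=j$ and $[q_j,f]=[s_j,zf]=0$ for $f\in\mathcal P_{j-1}$. This proves (i).

If $[q_j,q_j]=0$, then $q_j$ is orthogonal to all of $\mathcal P_j$, so the first form is degenerate on $\mathcal P_j$. The same argument applies to $s_j$ and the second form, which proves (ii). □

The next lemma shows that a random diagonal scaling makes orthogonalization in the form $u^Tv$ well behaved, whatever the given vectors are.

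**Lemma 2.2.** *Let $Y\in\mathbb C^{n\times n}$ be nonsingular, let $c=Y^T(x_*-\hat x-\tau g)$, and let $C=\operatorname{diag}(c)$. Let $u_1,\ldots,u_m\in\mathbb C^n$ be fixed and linearly independent. Almost surely, there are vectors $v_1,\ldots,v_m$ with $v_j^Tv_j=1$, $v_j^Tv_l=0$ for $j\ne l$, and*

$$\operatorname{span}\{v_1,\ldots,v_j\}=\operatorname{span}\{Cu_1,\ldots,Cu_j\},\qquad j\le m.$$

*They satisfy $\mathbb E\|v_j\|^2\le4\gamma\,\kappa_F(Y)$.*

**Proof.** Put $U_j=(u_1,\ldots,u_j)$. By the Cauchy–Binet formula,

$$F_j:=\det(U_j^TC^2U_j)=\sum_{|S|=j}(\det U_j[S])^2\prod_{i\in S}c_i^2,$$

where $U_j[S]$ consists of the rows indexed by $S$. This is a nonzero polynomial in $c$, and $c$ has a density. Hence all $F_j$ are nonzero almost surely, and Gram–Schmidt orthogonalization in the form $u^Tv$ produces the $v_j$. Let $\Pi_0=0$ and

$$\Pi_j=\sum_{l\le j}v_lv_l^T=CU_j(U_j^TC^2U_j)^{-1}U_j^TC.$$

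Since $\Pi_j-\Pi_{j-1}=v_jv_j^T$, we have

$$\|v_j\|^2=\sum_i|(v_jv_j^T)_{ii}|\le\sum_i\big(|(\Pi_j)_{ii}|+|(\Pi_{j-1})_{ii}|\big). \tag{2.2}$$

It is therefore enough to bound diagonal entries.

Fix $i$ and $j\ge1$. Write $F_j=ac_i^2+a'$, where $a$ and $a'$ depend only on the other coordinates of $c$. Jacobi's formula for the derivative of a determinant gives $(\Pi_j)_{ii}=ac_i^2/F_j$. This is zero if $a=0$. Otherwise, with $\zeta^2=-a'/a$,

$$(\Pi_j)_{ii}=\frac12\left(\frac{c_i}{c_i-\zeta}+\frac{c_i}{c_i+\zeta}\right). \tag{2.3}$$

Let $y_l$ and $\tilde y_l$ be the columns of $Y$ and $Y^{-T}$. Then $y_i^T\tilde y_i=1$ and $y_l^T\tilde y_i=0$ for $l\neq i$. Condition on the component of $g$ that is orthogonal to $\tilde y_i$ in the Hermitian inner product. This fixes $c_l$ for $l\ne i$, and it leaves

$$c_i=\mu+s\xi,\qquad s=\tau/\|\tilde y_i\|,$$

where $\xi$ is a standard complex Gaussian variable and $\mu$ is the conditional mean of $c_i$.

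For every $w\in\mathbb C$,

$$\mathbb E\frac1{|\xi-w|}\le\mathbb E\frac1{|\xi|}=\sqrt\pi<2,\qquad \mathbb E\frac{|\xi|}{|\xi-w|}\le2.$$

The first inequality is the Hardy–Littlewood rearrangement inequality. For the second, the region $|\xi-w|\ge1$ contributes at most $\mathbb E|\xi|\le1$. Its complement contributes at most $2\pi\sup_z\pi^{-1}|z|e^{-|z|^2}\le1$.

By (2.3), the conditional expectation of $|(\Pi_j)_{ii}|$ is thus at most $2(1+|\mu|/s)$. Also

$$\mathbb E|\mu|\le\mathbb E|c_i|\le\|y_i\|(\|x_*-\hat x\|+\tau),\qquad \|y_i\|\|\tilde y_i\|\ge1.$$

Therefore $\mathbb E|(\Pi_j)_{ii}|\le2\gamma\|y_i\|\|\tilde y_i\|$. Substituting into (2.2) and using the Cauchy–Schwarz inequality completes the proof. □

Suppose now that $AB$ is diagonalizable. Since $BAB$ is symmetric, distinct eigenspaces of $AB$ are orthogonal in the form $u^TBv$. This form is therefore nondegenerate on each eigenspace, and we can choose eigenvectors so that

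$$ABY=Y\Lambda,\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n),\qquad Y^TBY=I. \tag{2.4}$$

We denote the normalized Lanczos basis by

$$V_k=\big(r_0/\|r_0\|,\ldots,r_{k-1}/\|r_{k-1}\|\big).$$

The following theorem treats a fixed preconditioner.

**Theorem 2.3.** *Let $B=B^T$ be fixed and nonsingular. Suppose that (2.4) holds and that $AB$ has $\nu$ distinct eigenvalues. Let $x_0=\hat x+\tau g$. Then Algorithm 1.1 almost surely completes $\nu$ steps without breakdown, and $r_\nu=0$.*

*For $1\le k\le\nu$ there is a random variable $\Xi_k$ such that*

$$\|r_j\|\le\Xi_k\min\Big\{\|q(AB)r_0\|,\ \|r_0\|\max_{\lambda\in sp(AB)}|q(\lambda)|\Big\}\qquad(j\le k,\ q\in\mathcal Q_j). \tag{2.5}$$

*Moreover,*

$$\mathbb E\,\Xi_k\le5k\gamma\,\kappa(\Lambda)^{1/2}\kappa(Y)\kappa_F(Y),\qquad \mathbb E\,\kappa(V_k)\le4k^{3/2}\gamma\,\kappa(Y)\kappa_F(Y).$$

**Proof.** Let $c=Y^T(x_*-x_0)$. Since $Y^{-1}=Y^TB$ and $Y^TBA=\Lambda Y^T$, we have $Y^{-1}r_0=\Lambda c$. Hence

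$$[f,h]=\sum_i\lambda_i^2c_i^2f(\lambda_i)h(\lambda_i).$$

Fix square roots of the $\lambda_i$. Apply Lemma 2.2 to each of the linearly independent families

$$u_l=(\lambda_i^{l+1/2})_{i=1}^n,\qquad u_l'=(\lambda_i^{l})_{i=1}^n,\qquad l=1,\ldots,\nu.$$

Call the resulting vectors $v_l$ and $v'_l$. The bilinear Gram matrices of the $Cu_l$ and the $Cu'_l$ represent $[f,zh]$ and $[f,h]$, respectively, in the monomial basis. Their leading minors are almost surely nonzero, so Lemma 2.1 excludes breakdown.

For $q\in\math�Q_j$, put

$$w_q=\Lambda^{-1/2}Y^{-1}q(AB)r_0=\Lambda^{1/2}q(\Lambda)c.$$

Since $q-q_j$ vanishes at zero, $w_q-w_{q_j}$ lies in the span of $Cu_1,\ldots,Cu_j$. By Lemma 2.1,

$$w_{q_j}^TCu_l=[q_j,z^{l-1}]=0,\qquad 1\le l\le j.$$

Thus $w_{q_j}=(I-\Pi_j)w_q$, where $\Pi_j=\sum_{l\le j}v_lv_l^T$. In other words,

$$r_j=Y\Lambda^{1/2}(I-\Pi_j)\Lambda^{-1/2}Y^{-1}q(AB)r_0=Y\Lambda^{1/2}(I-\Pi_j)q(\Lambda)\Lambda^{-1/2}Y^{-1}r_0.$$

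These two expressions give (2.5) with

$$\Xi_k=\kappa(Y)\kappa(\Lambda)^{1/2}\Big(1+\sum_{l\le k}\|v_l\|^2\Big).$$

Lemma 2.2 bounds its expectation as stated. Choosing $q\in\mathcal Q_\nu$ to vanish on $sp(AB)$ gives $r_\nu=0$.

Finally, let $j<\nu$. The vector $Y^{-1}r_j$ lies in the span of $Cu_1',\ldots,Cu'_{j+1}$ and is bilinearly orthogonal to the first $j$ of these vectors. It is therefore a nonzero multiple of $v'_{j+1}$. Up to unimodular factors, $V_k$ has the columns $Yv'_l/\|Yv'_l\|$, and it has a left inverse with the rows $\|Yv'_l\|\,(v'_l)^TY^{-1}$. Since $\|V_k\|\le\sqrt k$, we obtain

$$\kappa(V_k)\le\sqrt k\,\kappa(Y)\sum_{l\le k}\|v'_l\|^2.$$

Lemma 2.2 now gives the last assertion. □

If $W$ and $T$ commute and $B=I$, then $Y$ can be chosen real orthogonal, and Theorem 2.3 already gives a polynomial factor. In general $\kappa(Y)$ can be arbitrarily large, or $Y$ may not exist. The following theorem removes this obstacle.

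**Theorem 2.4.** *Let $B=B_0+\delta D$ be as in Algorithm 1.2. Almost surely $AB$ has $n$ distinct eigenvalues. The matrices in (2.4) satisfy $\kappa(\Lambda)\le3\kappa_0$ and*

$$\mathbb E\,\kappa_F(Y)^2\le\frac92\,n^3\ln(3\kappa_0)\left(\frac{\|B_0\|}{\delta}\right)^2 .$$

**Proof.** We have $AB=AB_0(I+\delta B_0^{-1}D)$ and $\|\delta B_0^{-1}D\|\le1/2$. Thus $sp(AB)$ lies in the fixed annulus

$$\mathcal R=\{\lambda:\tfrac12\sigma_{\min}(AB_0)\le|\lambda|\le\tfrac32\|AB_0\|\},$$

whose radii have ratio $3\kappa_0$. This proves the bound on $\kappa(\Lambda)$.

*Distinct eigenvalues.* The eigenvalues are the roots of

$$\chi(\lambda,d)=\det(B_0+\delta D-\lambda A^{-1}),$$

whose leading coefficient in $\lambda$ is a nonzero constant. Suppose that its discriminant with respect to $\lambda$ vanished for all $d$. By Gauss's lemma, $\chi$ would have a factor $f^2$ in $\mathbb C[\lambda,d]$, with $f$ of positive degree in $\lambda$.

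Since $\chi$ has degree at most one in each $d_j$, the polynomial $f$ would be independent of $d$. It would then divide the coefficient of $d_1\cdots d_n$ in $\chi$. That coefficient is $\delta^n$, a contradiction. So the eigenvalues are almost surely distinct. (For a related result on diagonal scalings, see [23].)

*Eigenvector entries.* Fix $j$ and all entries of $D$ except $t=d_j$. For almost every such choice, the eigenvalues are distinct for all but finitely many $t$. Away from those values they are locally holomorphic functions $\lambda_i(t)$.

Differentiate $(B-\lambda_iA^{-1})y_i=0$ with respect to $t$ and multiply on the left by $y_i^T$. By symmetry, the term containing the derivative of $y_i$ vanishes. Since $y_i^TA^{-1}y_i=1/\lambda_i$, we get

$$\frac{\lambda_i'(t)}{\lambda_i(t)}=\delta\,Y_{ji}^2. \tag{2.6}$$

Now write $\chi=\chi_0(\lambda)+t\chi_1(\lambda)$. Differentiating $\chi(\lambda_i(t),t)=0$ at a simple root shows that $\lambda_i'(t)\ne0$ implies $\chi_1(\lambda_i(t))\ne0$. In that case

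$$t=-\chi_0(\lambda_i(t))/\chi_1(\lambda_i(t)).$$

So each complex number is a simple eigenvalue with nonzero derivative for at most one value of $t$. The real Jacobian of $t\mapsto\lambda_i(t)$ is $|\lambda_i'(t)|^2$. With $m$ denoting planar Lebesgue measure, the area formula therefore gives

$$\frac1\pi\int_{|t|<1}\sum_i\left|\frac{\lambda_i'(t)}{\lambda_i(t)}\right|^2\mathrm dm(t)\le\frac1\pi\int_{\mathcal R}\frac{\mathrm dm(\lambda)}{|\lambda|^2}=2\ln(3\kappa_0).$$

By (2.6), it follows that $\mathbb E\sum_i|Y_{ji}|^4\le2\delta^{-2}\ln(3\kappa_0)$ for each $j$. Hence

$$\mathbb E\|Y\|_F^4\le n^2\,\mathbb E\sum_{i,j}|Y_{ji}|^4\le2n^3\delta^{-2}\ln(3\kappa_0).$$

Finally, $Y^{-1}=Y^TB$ gives $\kappa_F(Y)\le\frac32\|B_0\|\,\|Y\|_F^2$, and the theorem follows. □

Take $A=I$ and $B_0=2I+M$, where $M=M^T$ and $\|M\|\le1$. For $\delta\le1/2$, Theorem 2.4 gives a diagonal perturbation of $M$, of norm at most $\delta$, whose eigenvector condition number is $O(n^{3/2}/\delta)$. This is the order obtained in [21] with dense perturbations. Symmetry is essential, since for small $\delta$ a diagonal perturbation of an ordinary Jordan block has exponentially ill-conditioned eigenvectors.

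To state the main theorem we also recall the QMR variant [11]. For $j<n$, the recurrences give $ABV_j=V_{j+1}T_j$, with $T_j$ tridiagonal of size $(j+1)\times j$. The QMR iterate is $x_0+BV_jy$, where $y$ minimizes $\big\|\|r_0\|e_1-T_jy\big\|$. It can be updated with short recurrences, and we denote its residual by $r_j^Q$.

**Theorem 2.5.** *Let $A$ and $B_0$ be any nonsingular complex symmetric matrices, and let $\Gamma$ be as in (2.1). In exact arithmetic, the R-COCG method has the following properties for $1\le k\le n$.*

*(i) Almost surely there is no breakdown, and $r_n=0$.*

*(ii) Inequality (2.5) holds with $\mathbb E\,\Xi_k\le40k\kappa_0^{1/2}\Gamma$. In particular, with probability at least $1-\eta$,*

$$\|r_j^G\|\le\|r_j\|\le\frac{40k\kappa_0^{1/2}\Gamma}{\eta}\,\|r_j^G\|\qquad\text{for all }j\le k.$$

*(iii) The Lanczos basis and the QMR residuals satisfy*

$$\mathbb E\max_{j<k}\frac{\|r_j^Q\|}{\|r_j^G\|}\le\mathbb E\,\kappa(V_k)\le18k^{3/2}\Gamma .$$

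**Proof.** Since $D$ and $g$ are independent, we may condition on $D$ and apply Theorem 2.3, with $\nu=n$ by Theorem 2.4. This gives (i).

Now use $\kappa(Y)\le\kappa_F(Y)$ and average over $D$ by Theorem 2.4. The resulting constants are $5\sqrt3\cdot\frac92<40$ for $\Xi_k$ and $4\cdot\frac92=18$ for $\kappa(V_k)$. Markov's inequality completes (ii).

The residual of $x_0+BV_jy$ is $V_{j+1}(\|r_0\|e_1-T_jy)$. Hence $\|r_j^Q\|\le\kappa(V_{j+1})\|r_j^G\|$, as in [12]. Since $\kappa(V_{j+1})\le\kappa(V_k)$ for $j<k$, (iii) follows. □

The case $k=n$ is (1.3). No knowledge of $x_*$ is needed to choose $\tau$. For $b\ne0$, the choice

$$\hat x=0,\qquad \tau=\frac{\|b\|}{\sqrt n\,\|A\|} \tag{2.7}$$

gives $\gamma\le2+\sqrt n\,\kappa(A)$ and $\mathbb E\|r_0\|^2\le2\|b\|^2$.

The next theorem gives bounds in terms of the unperturbed matrices. We write $\mathcal F(X)=\{x^*Xx:\|x\|=1\}$ for the field of values and put

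$$L=40n\kappa_0^{1/2}\Gamma/\eta.$$

**Theorem 2.6.** *With probability at least $1-\eta$, the R-COCG residuals satisfy*

$$\|r_j\|\le L\,\|r_0\|\min_{q\in\mathcal Q_j}\max_{\lambda\in\Omega}|q(\lambda)|\qquad(j\le n) \tag{2.8}$$

*for every compact $\Omega\supset sp(AB)$. The following deterministic sets contain $sp(AB)$:*

*(a) the pseudospectrum $\{\lambda:\sigma_{\min}(\lambda I-AB_0)\le\delta\|A\|\}$;*

*(b) if $B_0$ is real positive definite, the set*

$$\{wz:\ w\in\mathcal F(B_0^{1/2}AB_0^{1/2}),\ |z-1|\le\theta\},\qquad\theta=\delta\|B_0^{-1}\|.$$

**Proof.** Inequality (2.8) follows from (2.5), Theorem 2.5(ii) and Markov's inequality. Assertion (a) follows from $\|AB-AB_0\|\le\delta\|A\|$.

For (b), put $\tilde A=B_0^{1/2}AB_0^{1/2}$ and $E=\delta B_0^{-1/2}DB_0^{-1/2}$. Then $\|E\|\le\theta\le1/2$, and $AB$ is similar to $\tilde A(I+E)$. Let $\tilde A(I+E)y=\lambda y$, scaled so that $x=(I+E)y$ is a unit vector. Then $x^*\tilde Ax=\lambda x^*y$. Moreover,

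$$\theta^2\|x\|^2-\|(1-\theta^2)y-x\|^2=(1-\theta^2)(\theta^2\|y\|^2-\|Ey\|^2)\ge0.$$

Hence $|(1-\theta^2)x^*y-1|\le\theta$. Inversion maps this disc to $|z-1|\le\theta$, so $z=1/(x^*y)$ has the required property. □

Up to the prefactor and the enlargement in (b), these are the usual pseudospectral and field-of-values bounds for GMRES [24].

Suppose that $\Omega$ is compact and convex, is not a single point, and does not contain zero. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, fixing infinity, and put $\varrho=1/|\Phi(0)|<1$. The min-max in (2.8) is then at most $3\varrho^j$ [25]. On the event of Theorem 2.6, we therefore have $\|r_j\|\le\mathrm{tol}\cdot\|r_0\|$ after at most

$$\left\lceil\frac{\ln(3L/\mathrm{tol})}{\ln(1/\varrho)}\right\rceil \tag{2.9}$$

steps, for $0<\mathrm{tol}<1$.

The last theorem of this section shows that Theorem 2.5 needs both perturbations.

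**Theorem 2.7.** *(i) There is a nonsingular system (1.1) on which Algorithm 1.1, started from $x_0=0$, breaks down for every nonsingular diagonal $B$.*

*(ii) There are $6\times6$ matrices $A_\epsilon=W_\epsilon+\mathrm iT_\epsilon$, $0<\epsilon\le1$, with $W_\epsilon$ and $T_\epsilon$ positive definite and $\kappa(A_\epsilon)\le3$, that have the following property. Fix $x_*$, $\hat x$ and $\tau>0$, and take $b=A_\epsilon x_*$, $B=I$ and $x_0=\hat x+\tau g$. For almost every $g$ there is $c_g>0$ such that, for all sufficiently small $\epsilon$, either the algorithm breaks down within three steps or*

$$\|r_3\|\ge c_g\,\epsilon^{-1}\|r_3^G\|.$$

**Proof.** For (i), take $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $b=e_1$. Then $p_0$ is a multiple of $e_1$, so $p_0^TAp_0=0$.

For (ii), let $J$ be the $6\times6$ reversal matrix, and let $N$ have subdiagonal $(1,\epsilon,\epsilon,\epsilon,1)$ and zeros elsewhere. Then $N^T=JNJ$. The matrix $S=\frac{1+\mathrm i}2I+\frac{1-\mathrm i}2J$ is symmetric and unitary, with $S^2=J$. Therefore

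$$A_\epsilon=e^{\mathrm i\pi/4}\big(I+\tfrac12SNS^{-1}\big)$$

is symmetric. Since $\|N\|=1$, we have $\kappa(A_\epsilon)\le3$, and $\mathcal F(A_\epsilon)$ lies in the open first quadrant. Its real and imaginary parts are thus positive definite.

Let $\xi^\epsilon=S^{-1}r_0$. As $\epsilon\to0$, this tends to a nondegenerate Gaussian vector $\xi$. The moments $m_l=(\xi^\epsilon)^TJN^l\xi^\epsilon$ satisfy $m_0=O(1)$ and

$$\Big(m_1,\frac{m_2}{\epsilon},\frac{m_3}{\epsilon^2},\frac{m_4}{\epsilon^3},\frac{m_5}{\epsilon^3}\Big)\longrightarrow(h_1,\ldots,h_5):=(2\xi_1\xi_5,\,2\xi_1\xi_4,\,2\xi_1\xi_3,\,2\xi_1\xi_2,\,\xi_1^2).$$

If three steps are completed, Lemma 2.1(i) gives $r_3=S\,\psi(N)\xi^\epsilon/\psi(-2)$, where

$$\psi(t)=t^3+a_2t^2+\epsilon a_1t+\epsilon^2a_0,$$

$$m_{l+3}+a_2m_{l+2}+\epsilon a_1m_{l+1}+\epsilon^2a_0m_l=0,\qquad l=0,1,2.$$

Divide these equations by $\epsilon$, $\epsilon^2$ and $\epsilon^3$, respectively. In the limit they become

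$$\begin{pmatrix}0&h_1&h_2\\h_1&h_2&h_3\\h_2&h_3&h_4\end{pmatrix}\begin{pmatrix}a_0\\a_1\\a_2\end{pmatrix}=\begin{pmatrix}0\\0\\-h_5\end{pmatrix}.$$

The determinant $\Delta=2h_1h_2h_3-h_1^2h_4-h_2^3$ is almost surely nonzero. Hence the $a_l$ and $\psi(-2)$ stay bounded, and $a_2\to h_1^2h_5/\Delta\ne0$.

The third entry of $\psi(N)\xi^\epsilon$ is $\epsilon a_2\xi_1^\epsilon+O(\epsilon^2)$. So $\|r_3\|$ is at least a positive multiple of $\epsilon$. On the other hand, the polynomial $(1-e^{-\mathrm i\pi/4}z)^3$ and the identity $\|N^3\|=\epsilon^2$ give $\|r_3^G\|\le\epsilon^2\|r_0\|/8$. □

## 3. Applications

In this section we apply Theorem 2.6 to three classes of problems. The results are analytical, and no numerical experiments are reported.

**Example 1.** Consider the class treated in [5], where $W$ and $T$ are positive semi-definite and one of them is definite. Put $H=\omega W+T$. Choose $\omega>0$ and $t\in(0,1]$ so that

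$$-tH\preceq\omega T-W\preceq tH.$$

The choice $\omega=t=1$ is always admissible. Let $B_0$ be any real positive definite preconditioner, with

$$sp(B_0H)\subset[\mu_1,\mu_2],\qquad\mu_1>0.$$

For example, $B_0$ may be the matrix $(\alpha I+H)^{-1}$ in (1.2), the inverse of an incomplete Cholesky factorization, or a symmetric multigrid cycle.

**Corollary 3.1.** *In Example 1, the following bounds hold for all $j\le n$ with probability at least $1-\eta$.*

*(i) If $\delta\le\lambda_{\min}(B_0)/10$, then*

$$\|r_j\|\le L\Big(1-\frac{\mu_1}{4\mu_2}\Big)^{j/2}\|r_0\|.$$

*(ii) Let $\epsilon=\|I-H^{1/2}B_0H^{1/2}\|+\delta\|H\|$ and $a=t+\epsilon\sqrt{1+t^2}$. Then*

$$\|r_j\|\le3L\left(\frac{a+\sqrt{a^2-t^2}}{1+\sqrt{1+t^2}}\right)^j\|r_0\|.$$

**Proof.** Multiplying $A$ and $b$ by a nonzero scalar changes neither the iterates nor $L$. We may therefore replace $A$ by $(\omega-\mathrm i)A=H+\mathrm i(\omega T-W)$.

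(i) By Theorem 2.6(b), every eigenvalue of $AB$ has the form $\lambda=h(1+\mathrm is)z$, with $h\in[\mu_1,\mu_2]$, $s\in[-1,1]$ and $|z-1|\le0.1$. Thus $\operatorname{Re}\lambda\ge0.85h$ and $|\lambda|^2\le2.42h^2$. It follows that

$$\Big|1-\frac{\lambda}{3\mu_2}\Big|^2\le1-\frac{h}{3\mu_2}\Big(1.7-\frac{2.42}3\Big)\le1-\frac{\mu_1}{4\mu_2}.$$

Take $q(\lambda)=(1-\lambda/(3\mu_2))^j$ in (2.8).

(ii) The matrix $AB$ is similar to $(I+\mathrm iK)(I+E)$, where $K$ is real symmetric, $\|K\|\le t$ and $\|E\|\le\epsilon$. By the Bauer–Fike theorem, its eigenvalues lie within $\epsilon\sqrt{1+t^2}$ of the segment $[1-\mathrm it,1+\mathrm it]$. They therefore lie in the ellipse with foci $1\pm\mathrm it$ and semi-major axis $a$.

Let $C_j$ be the Chebyshev polynomial of degree $j\ge1$, and put

$$R=\frac{a+\sqrt{a^2-t^2}}t,\qquad R_0=\frac{1+\sqrt{1+t^2}}t\ge1+\sqrt2.$$

On the ellipse, $|C_j((1-\lambda)/(\mathrm it))|\le R^j$. At $\lambda=0$, the modulus is at least $(R_0^j-R_0^{-j})/2\ge R_0^j/3$. Normalize this polynomial at zero and use (2.8). □

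Thus R-COCG satisfies a linear convergence bound with every real positive definite preconditioner, however inexact. As $\epsilon\to0$, the factor in (ii) tends to

$$\frac{t}{1+\sqrt{1+t^2}}\le\sqrt2-1,$$

which is the factor of Widlund's method [26] with exact solves. For comparison, when $t$ is chosen minimal, the spectral radius of (1.2) tends to $t$ as $\alpha\to0$.

**Example 2.** Consider the Helmholtz equation $-\Delta u+\sigma_1u+\mathrm i\sigma_2u=f$ on the unit square, with Dirichlet boundary conditions. We allow arbitrary real coefficient functions with

$$|\sigma_1|\le M,\qquad0<m\le\sigma_2\le M.$$

Five-point differences with mesh size $h$ give $A=K+\Sigma_1+\mathrm i\Sigma_2$, where $K$ is the discrete negative Laplacian and $\Sigma_1,\Sigma_2$ are diagonal. The real part may be indefinite and need not commute with the imaginary part.

Take $B_0=(K+MI)^{-1}$. Every point of $\mathcal F(B_0^{1/2}AB_0^{1/2})$ has the form

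$$\frac{x^*Kx+x^*(\Sigma_1+\mathrm i\Sigma_2)x}{x^*Kx+M},\qquad\|x\|=1.$$

It lies in the convex hull of the point $1$ and the rectangle $[-1,1]+\mathrm i[m/M,1]$. This hull is independent of $h$ and excludes zero. For a sufficiently small $\theta$, depending only on $m/M$, the set in Theorem 2.6(b) therefore lies in a fixed compact convex set that excludes zero.

Choose $\delta=\theta\lambda_{\min}(B_0)$ and use (2.7). Since $\|A^{-1}\|\le1/m$ and $\|K\|\le8h^{-2}$, the quantity $\eta L$ is bounded by a polynomial in $1/h$. By (2.9), with probability at least $1-\eta$ the residual is reduced by the factor $\mathrm{tol}$ in

$$O\Big(\ln\frac1{h\,\eta\,\mathrm{tol}}\Big)$$

steps. The constant depends only on $m$ and $M$.

**Example 3.** Let $Gu=f$ be any nonsingular system of order $m$, symmetric or not. Put

$$A=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad B_0=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad b=\begin{pmatrix}f\\0\end{pmatrix}.$$

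Then $AB_0=\operatorname{diag}(G,G^T)$, $n=2m$ and $\kappa_0=\kappa(G)$. Algorithm 1.1 with $B=B_0$ is the BiCG method. Algorithm 1.2 couples its primal and dual recurrences through a small diagonal term, and a step still needs one product with $G$ and one with $G^T$.

Let $u_j$ be the second block of $x_j$. Then $\|f-Gu_j\|\le\|r_j\|$. Since $G$ and $G^T$ have the same pseudospectra, Theorem 2.6(a) gives the following result.

**Corollary 3.2.** *For every nonsingular $G$ and $0<\delta\le1/2$, with probability at least $1-\eta$,*

$$\|f-Gu_j\|\le L\,\|r_0\|\min_{q\in\mathcal Q_j}\ \max_{\sigma_{\min}(\lambda I-G)\le\delta\|G\|}|q(\lambda)|\qquad(j\le2m).$$

Thus a method that stores a fixed number of vectors, and uses no spectral information, obeys the pseudospectral bound of full GMRES up to a polynomial factor.

## 4. Conclusions

We have shown that a random diagonal shift of the preconditioner and a random initial guess make COCG nearly optimal for every nonsingular complex symmetric system. Breakdown has probability zero, the expected condition number of the Lanczos basis is polynomially bounded, and with high probability the residuals stay within a polynomial factor of those of GMRES on the same randomized data. This yields convergence bounds for inexact P-SHSS preconditioning, damped indefinite Helmholtz problems and a perturbed BiCG method.

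All results assume exact arithmetic, and we do not claim that the polynomial factors are sharp. Finding their best order and extending the analysis to floating-point arithmetic are left open.
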